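# Approximation thresholds for lifting set-up flow cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Agra and Doostmohammadi introduced the set-up flow cover inequalities and proposed two approximate functions for lifting them to outflow arcs. We determine how far this lifting can be improved, measuring each lifted arc by its coefficient at full capacity. Let $\lambda$ be the excess of the cover, and $\gamma$ the capacity of the cover arcs whose binary variables are absent from the inequality. If no outflow capacity exceeds the capacity of the cover, one superadditive function is exact on inflow arcs and loses a factor of at most $\rho=\max\{1,2\lambda/(\lambda+\gamma)\}\le 2$ on outflow arcs. Unless P = NP, no polynomial algorithm of any kind always finds a lifting within a factor $2-\varepsilon$ of the sequential lifting in a prescribed order. When only outflow arcs are lifted, $\rho$ is also the exact threshold for estimating a sequential coefficient, for every fixed rational $\gamma/\lambda<1$. With inflow arcs and slightly larger outflow capacities, it is NP-hard to decide whether a sequential coefficient is zero.

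**Keywords** Single node flow set · Lifting · Superadditivity · Hardness of approximation

## 1 Introduction

This paper deals with the mixed integer set

$$X=\Big\{(x,z,y)\ \Big|\ \sum_{j\in N}x_j-\sum_{j\in N^-}x_j\le dy,\ \ y\in\mathbb B,\ \ 0\le x_j\le c_jz_j,\ z_j\in\mathbb B,\ j\in N\cup N^-\Big\}.$$

Here $N$ and $N^-$ are the inflow and outflow arcs of a node, and $y$ is the set-up variable of the node. The data are positive integers written in binary, with $c_j<d$ for $j\in N$. For any vector $c$ we write $c(Q)=\sum_{j\in Q}c_j$.

Let $S\subseteq N$ satisfy $\lambda=c(S)-d>0$, and let $\emptyset\ne R\subseteq\{j\in S: c_j>\lambda\}$. Extending the flow covers of Padberg et al. [12], Agra and Doostmohammadi [1] introduced the *set-up flow cover inequality*

$$\sum_{j\in S}x_j-\sum_{j\in R}(c_j-\lambda)z_j\le\delta y,\qquad \delta=d-\sum_{j\in R}(c_j-\lambda).\tag{1}$$

It is valid when the arcs outside $S$ are closed. Put $T=N\setminus S$ and $J=T\cup N^-$. A *lifting* of (1) is an inequality

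$$\sum_{j\in S}x_j-\sum_{j\in R}(c_j-\lambda)z_j\le\delta y+\sum_{j\in J}(\alpha_jx_j+\beta_jz_j)\tag{2}$$

that is valid for $X$. We call $b_j=\alpha_jc_j+\beta_j$ the *coefficient* of arc $j$. Smaller coefficients are better.

It was observed in [1] that the lifting function of (1) is no longer superadditive once outflow arcs are present, and two approximations $g_1$ and $g_2$ were proposed. We ask how much an efficient lifting procedure must lose. The answer depends on

$$\gamma=c(S\setminus R)\qquad\text{and}\qquad\rho=\max\Big\{1,\frac{2\lambda}{\lambda+\gamma}\Big\}.$$

Superadditive lifting goes back to Wolsey [15]. It was developed for flow covers by Gu et al. [7] and by Louveaux and Wolsey [10]; see [13] for recent work on knapsack covers. Zemel [16] showed that sequential up-lifting of a minimal knapsack cover takes polynomial time. Hardness is known for recognizing lifted covers [8] and for evaluating a lifting function in a model with general variable upper bounds [14]. The closest lower bound is due to Chen and Dai [5], who proved that sequential lifting of a knapsack cover is NP-hard when down-lifting is allowed. Their reduction separates two consecutive values of an exponentially large coefficient, so it does not exclude very accurate approximations. We know of no earlier tight inapproximability result for lifting.

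Our main results are the following. The lower bounds assume P ≠ NP and refer to sequential lifting in a prescribed order.

* If $c_j\le c(S)$ for all $j\in N^-$, a superadditive function is exact on $T$ and within a factor $\rho$ on $N^-$. For $\gamma\ge\lambda$ it gives all facet-defining liftings (Theorem 1 and Corollary 1).
* No polynomial algorithm improves on the worst-case factor 2, even if $T=\emptyset$ and the cover has constant capacities (Theorem 2).
* For $T=\emptyset$ and each fixed rational $\gamma/\lambda<1$, a sequential coefficient cannot be estimated within a constant factor below $\rho$ (Theorem 3).
* If inflow arcs are lifted too and outflow capacities may reach $c(S)+d^\varepsilon$, it is NP-hard to decide whether a coefficient is zero (Theorem 4).

Section 2 describes the lifting function and Section 3 gives the upper bound. Section 4 constructs lifting sequences that encode Subset Sum and amplify the answer. The lower bounds follow in Section 5, and Section 6 concludes.

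## 2 Properties of the lifting function

Let $\Phi(v)$ be the maximum of the left-hand side of (1) minus $\delta y$, subject to $x(S)\le dy+v$ and the bounds and integrality conditions of $X$. Thus $\Phi(v)=-\infty$ for $v<-d$. The lifting function of [1] is $f(u)=-\Phi(-u)$, so superadditive functions below $f$ correspond to subadditive functions above $\Phi$. Let $\Phi^1$ be the same maximum with $y$ fixed to 1.

Let $a_1\le\dots\le a_r$ be the numbers $c_j-\lambda$, $j\in R$. Put $A_m=a_1+\dots+a_m$ for $0\le m\le r$, and extend $A$ to all integers by $A_{m+r}=A_m+A_r$. Then $\delta=\gamma+(r-1)\lambda$ and $d=\delta+A_r$. Define

$$F(v)=\max_{0\le m\le r}\min\{\gamma+m\lambda,\ v-A_m\}.$$

**Proposition 1** *For $v\ge-d$,*

$$\Phi^1(v)=\max_{-r\le m\le0}\min\{(m+1)\lambda,\ v-A_m\}.\tag{3}$$

*Moreover, $\Phi=\Phi^1$ on $[-d,0]$, and $\Phi(v)=\max\{F(v),\min\{v,\lambda\}\}$ for $v\ge0$.*

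*Proof* Suppose that $x(S)\le v$ with $v\ge0$, and that $m$ arcs of $R$ are open. If their numbers $c_j-\lambda$ sum to $A$, the largest left-hand side of (1) is $\min\{v,\gamma+m\lambda+A\}-A$. The best choice is $A=A_m$. Hence $y=0$ gives $F(v)$ when $v\ge 0$, and it is infeasible when $v<0$. The choice $y=1$ gives $F(v+d)-\delta$. This is (3), and it equals $\min\{v,\lambda\}$ for $v\ge0$. ∎

The formula for negative $u$ in [1] accounts only for $y=0$, which suffices when $\gamma\ge\lambda$.

As in the proof of Proposition 7 of [1], inequality (1) defines a facet when the arcs of $J$ are closed. The following $2|S|+1$ points are tight:

* the origin;
* $|S|$ affinely independent points with $x(S)=d$, $y=1$ and all arcs of $S$ open;
* for $k\in R$, the point with $y=1$, arc $k$ closed and the other arcs of $S$ full;
* for $k\in S\setminus R$, the point whose only nonzero entry is $z_k=1$.

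The values of $z_k-y$, $k\in S$, show that they are affinely independent.

Let $\kappa_j=1$ for $j\in N^-$ and $\kappa_j=-1$ for $j\in T$, and put $\theta_j=\kappa_jc_j$. Filling the arcs of a set $Q$ shows that every lifting satisfies

$$b(Q)\ge\Phi(\theta(Q)),\qquad Q\subseteq J.\tag{4}$$

If $T=\emptyset$, then conversely (4) makes $(\alpha_j,\beta_j)=(0,b_j)$ a lifting, because $\Phi$ is nondecreasing.

Given an order $J=\{1,\dots,n\}$, the *sequential coefficients* are

$$b_j^*=\max_{Q\subseteq\{1,\dots,j-1\}}\big\{\Phi(\theta_j+\theta(Q))-b^*(Q)\big\}.\tag{5}$$

They result from lifting $z_1,\dots,z_n$ one at a time [11] on the face $x_j=c_jz_j$, $j\in J$. Lifting the slacks $c_jz_j-x_j$ afterwards gives a facet of $\operatorname{conv}(X)$ and does not change the coefficients. So $b^*$ is the lexicographically smallest coefficient vector of a lifting.

## 3 A superadditive lifting function

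For $m\in\mathbb Z$ let $B_m=m\lambda+(\gamma-\lambda)^+\lceil m/r\rceil$, and define

$$G(v)=\min\{B_{m+1},\,v-A_m\}\qquad\text{for }A_m+B_m\le v\le A_{m+1}+B_{m+1}.\tag{6}$$

This function is continuous, has slopes 0 and 1, and vanishes at 0. It repeats a flow cover staircase of the type found in [7]. Related two-sided and periodic functions appear in [2, 6, 10].

**Theorem 1** *Function $G$ is subadditive on $\mathbb R$ and $G\ge\Phi$. Moreover:*

*(i) $G=\Phi$ on $[-d,0]$;*

*(ii) $G\le\rho\,\Phi$ on $[0,c(S)]$;*

*(iii) $\Phi(u+v)\le\Phi(u)+G(v)$ for all $u,v\ge0$.*

*Proof* On the interval in (6) we have $B_m\le G(v)\le B_{m+1}$ and $A_m\le v-G(v)\le A_{m+1}$. Since $A$ and $B$ are increasing,

$$G(v)=\min_{i\in\mathbb Z}\max\{B_i,\,v-A_i\}=\max_{i\in\mathbb Z}\min\{B_{i+1},\,v-A_i\}.\tag{7}$$

Clearly $B_{i+k}\le B_i+B_k$. Also $A_{i+k}\ge A_i+A_k$. Indeed, by periodicity we may assume $0\le k<r$, and then $A_{i+k}-A_i$ is a sum of $k$ of the numbers $a_1,\dots,a_r$. If $i$ and $k$ attain the minimum in (7) for $u$ and $v$, then

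$$G(u)+G(v)\ge\max\{B_i+B_k,\ u+v-A_i-A_k\}\ge\max\{B_{i+k},\ u+v-A_{i+k}\}\ge G(u+v).$$

We have $B_{m+1}\ge\max\{\gamma,\lambda\}+m\lambda$ for $0\le m\le r$, with equality for $m<r$. For $-r\le m<0$ we have $B_{m+1}=(m+1)\lambda$. So the last expression in (7) dominates both $F$ and (3), and $G\ge\Phi$.

Proof of (i). Since $A_{-r}+B_{-r}\le-d$, formula (6) applies with some $-r\le m<0$. Then $G(v)$ is one of the terms of (3).

Proof of (ii). As $c(S)=A_r+\gamma+r\lambda$, formula (6) applies with some $0\le m\le r$. It gives $G(v)=\min\{\max\{\gamma,\lambda\}+m\lambda,\ v-A_m\}$, where $v\ge A_m$. For $m=0$ this is at most $\Phi(v)$. For $m\ge1$ it is at most $\rho F(v)$, because $\max\{\gamma,\lambda\}+m\lambda\le\rho(\gamma+m\lambda)$.

Proof of (iii). Write $G(v)=\max\{B_i,v-A_i\}$ with $i\ge0$, and let $m$ attain $F(u+v)$. If $i>m$, then $F(u+v)\le B_{m+1}\le G(v)\le F(u)+G(v)$. If $i\le m$, then

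$$F(u)+G(v)\ge\min\{\gamma+(m-i)\lambda+B_i,\ u+v-A_{m-i}-A_i\}\ge F(u+v).$$

Finally, $\min\{u+v,\lambda\}\le\min\{u,\lambda\}+\min\{v,\lambda\}\le\Phi(u)+G(v)$. ∎

**Corollary 1** *Assume $c_j\le c(S)$ for all $j\in N^-$.*

*(i) A lifting with $b_j=G(\theta_j)$, $j\in J$, can be computed in polynomial time. If $b'$ is the coefficient vector of any lifting, then $b_j\le b'_j$ for $j\in T$ and $b_j\le\rho b'_j$ for $j\in N^-$.*

*(ii) If $T=\emptyset$, then $b_j^*\le G(c_j)\le\rho b_j^*$ for every order and every $j$.*

*(iii) If $\gamma\ge\lambda$, then (2) is valid if and only if*

$$\alpha_jx+\beta_j\ge\Phi(\kappa_jx),\qquad 0\le x\le c_j,\ j\in J.\tag{8}$$

*It defines a facet if and only if, in addition, (8) is tight at two distinct values of $x$ for each $j$.*

*Proof* By subadditivity, (2) is valid whenever $\alpha_jx+\beta_j\ge G(\kappa_jx)$ on $[0,c_j]$ for all $j$.

(i) Take $(\alpha_j,\beta_j)=(0,G(c_j))$ on $N^-$ and $(-1,c_j+G(-c_j))$ on $T$. The comparison follows from Theorem 1 and from (4) with $Q=\{j\}$.

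(ii) By Theorem 1(iii) and (4), each term of (5) is at most $G(c_j)$. The second inequality follows from (i).

(iii) Opening one arc of $J$ shows that (8) is necessary. It is sufficient because $G=\Phi$ on $[-d,c(S)]$. Two tight values for arc $j$ give two tight points of $X$ that have different $x_j$ and in which $j$ is the only open arc of $J$. With the points listed in Section 2, these span a facet.

Conversely, (8) need only be imposed at the finitely many breakpoints and endpoints. If at most one of them is tight for some $j$, then $(\alpha_j,\beta_j)$ is the midpoint of two other feasible pairs. So (2) is the average of two non-proportional valid inequalities for the full-dimensional polytope $\operatorname{conv}(X)$, and it is not a facet. ∎

Part (ii) is an analogue of the bounds of Balas and Zemel [3] for knapsack covers. Part (iii) applies whenever $R$ omits a cover arc with $c_j>\lambda$. It therefore covers all the inequalities (1) that do not reduce to ordinary flow covers at $y=1$.

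*Example 1* The bound $c(S)$ is sharp. Let $\gamma\ge\lambda+2$, and take an inflow arc of capacity $d-1$ and an outflow arc of capacity $c(S)+1$. Lifted alone, they receive the coefficients $1-\delta$ and $\delta+\lambda$. Together these violate (4), since $\Phi(\lambda+2)=\lambda+2$.

*Example 2* Proposition 11 of [1], whose proof is omitted there, states that $g_2$ is superadditive when $\gamma>\lambda$. This fails for $d=8$, cover capacities $2,2,5$, and $R$ formed by the last two arcs. Here $\lambda=1$, $\gamma=2$, and

$$g_2(-8)+g_2(-9)=-3-4>-8=g_2(-17).$$

By Corollary 1(iii), the inequalities obtained from $g_2$ are nevertheless valid when the outflow capacities are at most $c(S)$.

## 4 Lifting sequences that encode Subset Sum

We now study recursion (5) for an arbitrary function $\psi$ with $\psi(0)=0$ and arbitrary nonzero integers $\theta_1,\theta_2,\dots$, called *terms*. Put $\psi_0=\psi$ and

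$$\pi_j=\psi_{j-1}(\theta_j),\qquad\psi_j(v)=\max\{\psi_{j-1}(v),\ \psi_{j-1}(v+\theta_j)-\pi_j\}.$$

Then $\psi_j(0)=0$ and $\psi_j(v)=\max_{Q\subseteq\{1,\dots,j\}}\{\psi(v+\theta(Q))-\pi(Q)\}$. For $\psi=\Phi$ we get $\pi=b^*$. The coefficients $\pi_j$ are characterized by two conditions:

* (V) $\pi(Q)\ge\psi(\theta(Q))$ for every nonempty $Q$;
* (T) for every $j$, equality holds for some $Q$ whose largest element is $j$.

An instance of Subset Sum consists of positive integers and a positive target. It is *solvable* if some of the integers add up to the target. We first pack the answers to several instances into one number, in the manner of Krentel [9].

**Proposition 2** *From $k$ instances of Subset Sum one can compute in polynomial time positive integers $M,t,D$ and $M\le n_1\le\dots\le n_h<2M$ with the following properties. The total $V=\sum_i n_i$ is at least $t+2D$. The set $\Sigma$ of subset sums contains $t$ and does not meet $(t+D,t+2D]$. The largest element of $\Sigma\cap[t,t+D]$ is $t+e$, where*

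$$e=\sum_{i:\ \text{instance }i\text{ is solvable}}k^{i-1}.$$

*Proof* Let $D=\sum_{i=1}^kk^{i-1}$, and let $U$ exceed $2D$ plus the sum of all input integers and targets. For instance $i$, with target $t_i$, take its integers multiplied by $U^i$ and the extra number $t_iU^i-k^{i-1}$. Let $t'$ be the sum of the extra numbers.

A subset sum has the form $\sum_is_iU^i-\sum_{i\in I}k^{i-1}$, where $I$ indexes the extra numbers used and $0\le s_i<U$. If it lies in $[t',t'+2D]$, then $s_i=t_i$ for all $i$. It then equals $t'+\sum_{i\notin I}k^{i-1}$, and each instance $i\notin I$ is solvable. Conversely, both $t'$ and $t'+e$ are attained.

Suppose there are $h'$ numbers, with total $V'$, and let $M=V'+2D+1$. Add $M$ to each number, append $h'$ copies of $M$, and put $t=t'+h'M$. A subset with sum in $[t,t+2D]$ has exactly $h'$ elements. Every old subset can be completed to that size with copies of $M$. The stated properties follow. ∎

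Put $W=16V$ and $L=19W$. The next result turns $e$ into a lifting coefficient. It uses terms $v_0+p$, called *marks* at position $p$, and terms $-\ell$, called *items* of length $\ell$. The *basic sequence* has two parts.

1. For $i=1,\dots,h$: mark $n_{i-1}+n_i$, item $2n_i$. Here $n_0=0$.
2. Mark $4W$, item $4W-2t-2D$, item $4W-2t$, mark $7W$, item $6W$, mark $13W$, item $4W$.

The total length of the items is less than $L$.

**Proposition 3** *Let $\Gamma\ge L$ and $v_0>0$. Suppose that $\psi\le\Gamma$, that $\psi(v)\le v+1$ on $[-L,0]$, and that $\psi(v_0+v)=\Gamma+\min\{v,0\}$ for $v\ge-L$. Then the last term of the basic sequence has coefficient $-e$.*

*If $\psi(v)=\min\{v,\Gamma\}$ and $v_0=\Gamma$, the final function has some value $H_0\in[\Gamma,\Gamma+4V]$ at $\xi=\Gamma+15W$, and its maximum is $H_0+e$.*

*Proof* We assign a *value* $\omega$ to each item in turn. At any moment let

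$$K(v)=\max_I\big\{\omega(I)+\min\{0,\,v-\ell(I)\}\big\},$$

where $I$ ranges over the sets of items treated so far. The next item, of length $\ell$, receives

$$\omega=\min_p\{K(p)-K(p-\ell)\},\tag{9}$$

the minimum being over the earlier marks. Function $K$ is nondecreasing and 1-Lipschitz, so $0\le\omega\le\ell$. Hence $K(v)=v$ for $v\le0$. The item replaces $K(v)$ by $\max\{K(v),K(v-\ell)+\omega\}$. By (9), $K(p)$ never changes once $p$ has been marked.

*Values in Part 1.* We show by induction that item $i$ has value $n_i$. Just before it, $K(v)$ is the maximum of $\min\{\sigma,v-\sigma\}$ over the subset sums $\sigma$ of $n_1,\dots,n_{i-1}$. A sum of two or more numbers exceeds $n_i$, so $K(n_{i-1}+n_i)=n_{i-1}$. For $g\le i$, mark $g$ contributes

$$n_{g-1}-(n_{g-1}+n_g-2n_i)=2n_i-n_g$$

to (9). The minimum is $n_i$.

Let $K_1$ be the function after Part 1. Then $K_1(2t)=t$, $K_1(2t+2D)=t+e$, and $K_1(v)=V$ for $v\ge2V$.

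*Values in Part 2.* Now $K(v)=\max_I\{\omega(I)+K_1(v-\ell(I))\}$, over sets $I$ of items of Part 2. Give these items the nominal lengths $4W,4W,6W,4W$. These exceed the true lengths by at most $4V$ in total. As long as their values are at most $V$, a set with $v-\ell(I)\le-12V$ contributes a negative number. This gives two rules:

* $K=K_1$ on $[0,2V]$;
* if $v$ is a positive odd multiple of $W$, then $K(v)-V$ is the largest value of a set of nominal length less than $v$.

Marks with $p\le\ell-V$ contribute at least $V$ to (9) and can be ignored below. This includes all marks of Part 1. Put $\eta=V-t-e$, and note that $\eta\ge e$ and $\eta+e\le V$. The first three items receive

$$K(4W)-K(2t+2D)=\eta,\qquad K(4W)-K(2t)=\eta+e,\qquad K(7W)-K(W)=\eta+e.$$

For the last item, the marks $4W$ and $7W$ contribute $V$ and $\eta+e$, while

$$K(13W)-K(9W)=(V+2\eta+2e)-(V+2\eta+e)=e.$$

So its value is $e$. At the end $K(15W)=V+3\eta+2e$, and the total value of all items is $K(15W)+e$. Every item satisfies $\omega\le\ell-1$.

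*The coefficients.* We claim that a mark has coefficient $\Gamma+K(p)$ and an item has coefficient $-\omega$. To check (V), let $I$ be the set of items in a nonempty set $Q$.

Case 1. $Q$ has no mark. Then $\pi(Q)=-\omega(I)\ge1-\ell(I)\ge\psi(\theta(Q))$.

Case 2. $Q$ has one mark $p$. Then $\pi(Q)=\Gamma+K(p)-\omega(I)\ge\Gamma+\min\{0,p-\ell(I)\}=\psi(\theta(Q))$.

Case 3. $Q$ has two or more marks. Then $\pi(Q)\ge2\Gamma-L\ge\Gamma\ge\psi(\theta(Q))$.

For (T) at a mark $p$, take the mark and a set of earlier items attaining $K(p)$. For (T) at an item, take the item, a mark $p$ attaining (9), and a set of earlier items attaining $K(p-\ell)$. Both choices give equality in Case 2, which proves the claim.

The same argument applies if one more mark is appended at $15W$. So the final function has value $H_0=\Gamma+V+3\eta+2e$ at $\xi$. For $\psi=\min\{v,\Gamma\}$, its maximum is $\Gamma-\min_Q\pi(Q)=H_0+e$. ∎

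Next we amplify $e$. Exponential growth of sequential coefficients already occurs in an example of Gu, reproduced in [5]. Here we need $e$ to grow while the much larger number $H_0$ stays fixed.

Let $\psi=\min\{v,\Gamma\}$ with $\Gamma\ge L$. After $j$ terms, call $H=\max\psi_j=\Gamma-\min_Q\pi(Q)$ the *height*, and put $\Lambda=\Gamma+\sum_{i\le j}|\theta_i|$. We use two operations.

* A *doubling* appends the terms $6\Lambda$ and $\xi-6\Lambda$.
* A *$k$-fold step* appends $k$ terms $2\Theta$ and one term $-(2k-1)\Theta$, where $\Theta=(k+1)\Lambda$.

Neither operation requires knowledge of any coefficient. For fixed $k$, each multiplies $\Lambda$ by at most a constant.

**Proposition 4** *(i) After the basic sequence and $s$ doublings, the height is $H_0+2^se$.*

*(ii) A $k$-fold step changes the height from $H$ to $kH$, and its last term has coefficient $-(k-1)H$.*

*Proof* Each $\psi_i$ is nondecreasing and 1-Lipschitz and vanishes at 0. So $\pi_i$ lies between 0 and $\theta_i$. It follows that

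$$H\le\Lambda,\qquad\psi_j(v)\le v+\Lambda\ \text{ for all }v,\qquad\psi_j(v)=H\ \text{ for }v\ge\Lambda.$$

(i) We maintain the invariant

$$\psi_j(\xi)=H_0,\qquad\psi_j(m\xi)\le mH_0\quad(m=1,2,\dots).$$

It holds after the basic sequence because $H_0+e\le2H_0$. Note that $\xi\le2\Gamma\le\min\{2H_0,\Lambda\}$.

The first term of a doubling has coefficient $H$. The second has coefficient

$$\max\{\psi_j(\xi-6\Lambda),\ \psi_j(\xi)-H\}=H_0-H.$$

So the height becomes $2H-H_0$, and its excess over $H_0$ doubles. The new function at $m\xi$ is the maximum of

$$\psi_j(m\xi),\qquad 0,\qquad\psi_j((m+1)\xi)-H_0,\qquad\psi_j((m+1)\xi-6\Lambda)+H-H_0.$$

The first three numbers are at most $mH_0$. If $(m+1)\xi\le4\Lambda$, the fourth is at most 0. Otherwise $(m+1)H_0>2\Lambda$, and the fourth is at most $2\Lambda-H_0<mH_0$. Thus the invariant is preserved.

(ii) Each of the $k$ positive terms has coefficient $H$ and leaves the height unchanged. The last term has coefficient

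$$\max_{0\le i\le k}\{\psi_j((2i-2k+1)\Theta)-iH\}.$$

The choice $i=k$ gives $-(k-1)H$, and every other choice gives at most $\Lambda-\Theta=-k\Lambda$. The height therefore increases by $(k-1)H$. ∎

## 5 Lower bounds

We first realize these sequences using outflow arcs only.

**Proposition 5** *Let $0\le\gamma<\lambda$ be integers, let $\theta_1,\dots,\theta_n$ be nonzero integers, and let $\pi_j,\psi_j$ be computed from $\psi=\min\{v,\gamma\}$. Put $m_j=1$ if $\theta_j>0$ and $m_j=2$ otherwise. One can construct in polynomial time a set $X$ and an inequality (1) with these $\gamma$ and $\lambda$, with $T=\emptyset$, $N^-=\{1,\dots,n\}$, equal capacities on $R$ and all capacities below $d$, such that:*

*(i) every lifting satisfies $b(Q)\ge(m(Q)-1)\lambda$ for all $Q\subseteq N^-$;*

*(ii) $b_j^*=m_j\lambda+\pi_j$ for every $j$ with $\max\psi_j\le\lambda$.*

*Proof* Let $a=\sum_j|\theta_j|$, $\bar c=a+\lambda$ and $r=2n+2$. The set $R$ has $r$ arcs of capacity $\bar c$. If $\gamma>0$, the cover has one more arc, of capacity $\gamma$. Put $d=\gamma+r\bar c-\lambda$, and give outflow arc $j$ the capacity $m_j\bar c+\theta_j$. All capacities are positive and below $2\bar c<d$.

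For $1\le m\le r$ and $|v|\le a$,

$$F(m\bar c+v)-m\lambda=\max_{-m\le i\le r-m}\min\{\gamma+i\lambda,\ v-ia\}=\max\{\gamma-\lambda,\ \psi(v)\},\tag{10}$$

because the maximum is attained at $i=-1$ or $i=0$. If $m\ge2$ or $v\ge0$, then $F(m\bar c+v)\ge\lambda$, so $\Phi$ and $F$ agree there. Hence, for nonempty $Q$,

$$\Phi(c(Q))=m(Q)\lambda+\max\{\gamma-\lambda,\ \psi(\theta(Q))\}.$$

With (4) this gives (i). The condition $\max\psi_j\le\lambda$ says that $\pi(Q)\ge\gamma-\lambda$ for all $Q\subseteq\{1,\dots,j\}$. Conditions (V) and (T) for $\pi_1,\dots,\pi_j$ therefore give the same conditions for the numbers $m_i\lambda+\pi_i$ with respect to $\Phi$ and the outflow capacities. This proves (ii). ∎

Formula (10) already shows that superadditive functions cannot guarantee a factor below $\rho$. For such a cover with $a\ge k\lambda$ and $r\ge2k$, the point $v=2\bar c-\lambda$ has $\Phi(v)=\lambda+\gamma$ and $\Phi(kv)\ge(2k-1)\lambda$. So any subadditive function above $\Phi$ is at least $(2-1/k)\lambda$ at $v$.

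A general algorithm has more freedom, since it sees all the arcs and their order. Our main result shows that this does not improve the worst-case factor.

**Theorem 2** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial algorithm, given $X$, inequality (1) and an order, always returns a lifting with*

$$b_j\le(2-\varepsilon)\,b_j^*\qquad\text{for all }j\in N^-.$$

*This holds even if $T=\emptyset$, $R=S$, the cover arcs have equal capacities, and all capacities are below $d$.*

*Proof* Suppose that such an algorithm exists, and fix an integer $k>7/\varepsilon$. We show how to discard one of $k$ instances of Subset Sum so that, if some instance is solvable, a solvable one remains.

Apply Proposition 2 and put $\Gamma=L$. Let $s$ be the least integer with $2^s\ge2k\Gamma$. Start from $\psi=\min\{v,0\}$ with the term $-\Gamma$, which turns the function into $\min\{v,\Gamma\}$. Continue with the basic sequence, $s$ doublings, and $k$ successive $k$-fold steps. Apply Proposition 5 with

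$$\gamma=0,\qquad\lambda=2^sk^{k-1}(k+2).$$

The construction takes polynomial time. The *test arc* of instance $i$ is the arc of the last term of the $(k+1-i)$th $k$-fold step.

Suppose that $i$ is the largest index of a solvable instance. Then $k^{i-1}\le e\le(k^i-1)/(k-1)$. Also $H_0\le2\Gamma\le2^s/(k-1)$. So the height after the doublings lies between $2^sk^{i-1}$ and $2^sk^i/(k-1)$. By Proposition 4(ii), the height $H'$ just after the test arc $j$ of instance $i$ satisfies

$$2^sk^k\le H'\le\frac{2^sk^{k+1}}{k-1}\le\lambda.$$

Proposition 5(ii) now gives

$$b_j^*=2\lambda-\frac{k-1}{k}H'\le\Big(2-\frac{k-1}{k+2}\Big)\lambda\le\Big(1+\frac3k\Big)\lambda.$$

The lifting returned by the algorithm therefore has $b_j\le(2-\varepsilon)(1+3/k)\lambda<(2-1/k)\lambda$.

By Proposition 5(i), the returned coefficients of the $k$ test arcs sum to at least $(2k-1)\lambda$. So the largest of them is at least $(2-1/k)\lambda$, and it does not belong to instance $i$. We may safely discard an instance whose test arc has the largest coefficient.

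We finish with a standard pruning argument, in the spirit of Berman [4]. To solve one instance of Subset Sum, keep a list of fewer than $k$ instances that contains a solvable one exactly when the original is solvable. In each round, replace every instance by two, according to whether its next integer is used. Accept if a target becomes zero. Delete instances with a negative target or with no integers left, and then discard instances as above until fewer than $k$ remain. Reject if the list becomes empty. Each round calls the algorithm at most $k$ times, and there is at most one round per input integer. Hence P = NP. ∎

For the problem of estimating a coefficient, Corollary 1(ii) is optimal at every rational ratio $\gamma/\lambda<1$.

**Theorem 3** *Fix a rational $\tau\in[0,1)$ and a constant $1\le\rho'<2/(1+\tau)$. Unless P = NP, no polynomial algorithm computes a number in $[b_n^*,\rho'b_n^*]$ for all instances with $\gamma/\lambda=\tau$. This holds even if $T=\emptyset$, the arcs of $R$ have equal capacities, and all capacities are below $d$.*

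*Proof* If $\tau=0$, apply the algorithm to every initial segment of the order. The estimates satisfy (4), so they define a lifting, and Theorem 2 applies.

Let $\tau=\tau_1/\tau_2$ with integers $0<\tau_1<\tau_2$. Apply Proposition 2 to one instance, so that $e=1$ if it is solvable and $e=0$ otherwise. Let $s$ be the least integer with $2^s\ge CV$, where $C$ is a large constant depending on $\tau$ and $\rho'$. Put

$$Z=\Big\lceil\frac{2^s+4V}{\tau_2-\tau_1}\Big\rceil,\qquad\gamma=\tau_1Z,\qquad\lambda=\tau_2Z.$$

For large $C$ we have $\gamma\ge L$. With $\Gamma=\gamma$, take the basic sequence, $s$ doublings, and one last term equal to the current $\Lambda$. Both the coefficient of this term and the final height equal

$$H_0+2^se\le\gamma+4V+2^s\le\lambda.$$

Proposition 5 gives $b_n^*=\lambda+H_0+2^se$. Thus

$$b_n^*\le\lambda+\gamma+4V\quad\text{if }e=0,\qquad\qquad b_n^*\ge2\lambda-4V-\tau_2\quad\text{if }e=1.$$

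Since $\lambda\ge CV$, the ratio of these bounds exceeds $\rho'$ for large $C$. The estimate then determines $e$. ∎

The hardness in Theorems 2 and 3 is caused by the node set-up variable. If $y$ is fixed to 1 and $T=\emptyset$, the function $\Phi^1(v)=\min\{v,\lambda\}$ is subadditive for $v\ge0$. Every order then gives $b_j^*=\min\{c_j,\lambda\}$.

For $\gamma\ge\lambda$ and arcs in both directions, the effect is reversed. With the set-up variable and outflow capacities at most $c(S)$, Corollary 1 gives $b_j^*=\Phi(\theta_j)$ in every order. Without either condition, no multiplicative estimate can be computed in polynomial time unless P = NP.

**Theorem 4** *Consider a cover with capacities $\lambda,\lambda,\lambda+1$ and $d=2\lambda+1$, so that $R$ is the third arc and $\gamma=2\lambda$. Deciding whether the sequential coefficient of a given inflow arc is zero is NP-hard in each of the following cases.*

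*(i) The outflow capacities are at most $c(S)+d^\varepsilon$, for any fixed $\varepsilon>0$.*

*(ii) Variable $y$ is fixed to 1, so that $\Phi^1$ replaces $\Phi$ in (5), and all capacities are below $d$.*

*Proof* Apply Proposition 2 to one instance. Put $\lambda=L^{\lceil1/\varepsilon\rceil}$ in case (i) and $\lambda=L$ in case (ii). Here

$$F(v)=\max\{\min\{2\lambda,v\},\ \min\{3\lambda,v-1\}\},\qquad\Phi^1(v)=\max\{\min\{0,v+1\},\ \min\{\lambda,v\}\}$$

for $v\ge-d$. So $\Phi$ satisfies the hypotheses of Proposition 3 with $(\Gamma,v_0)=(3\lambda,3\lambda+1)$, and $\Phi^1$ satisfies them with $(\Gamma,v_0)=(\lambda,\lambda)$.

Realize each item as an inflow arc of capacity $\ell$, and each mark as an outflow arc of capacity $v_0+p$. Since $\ell,p<L$, the capacity bounds hold. The last arc has coefficient $-e$, which is nonzero exactly when the instance is solvable. ∎

## 6 Conclusions and future research

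Suppose that the outflow capacities do not exceed the capacity of the cover. Set-up flow covers with $\gamma\ge\lambda$ can then be lifted exactly in both directions. For the remaining ones, a superadditive function loses a factor of at most 2 on outflow arcs. Unless P = NP, no polynomial algorithm has a better constant guarantee against sequential lifting in a prescribed order.

The hardness results use large capacities, and they must, since (5) can be evaluated by dynamic programming in pseudo-polynomial time. They also use specially constructed orders. It would be interesting to know whether they persist when the arcs are sorted by capacity.

For fixed $0<\gamma/\lambda<1$, we have shown that $\rho$ is optimal for estimating coefficients and for superadditive functions. We leave open whether a general polynomial algorithm can beat $\rho$ in that range if it may return some coefficients below the sequential ones.
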